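\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\tilde{O}}
\newcommand{\tOm}{\tilde{\Omega}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Top}{top}
\DeclareMathOperator{\Sum}{Sum}
\DeclareMathOperator{\poly}{poly}

\title{Sublinear classical and quantum algorithms for training\\ linear classifiers in general norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

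\begin{document}
\maketitle

\begin{abstract}
A classifier of constant Euclidean margin for $n$ points in $\R^d$ can be trained with $\tO(n+d)$ classical or $\tO(\sqrt n+\sqrt d)$ quantum queries to the entries of the data. We determine what happens in other norms. The answer depends on the symmetries of the norm and on its margin dimension $V$, which measures the number of examples needed for learning. For norms invariant under sign changes, we give algorithms with $\tO((n+d)V)$ classical and $\tO(\sqrt n\,V+d\sqrt V)$ quantum queries. Invariance under permutations improves the quantum bound to $\tO((\sqrt n+\sqrt d)V)$. For arbitrary norms the bounds are $nd$ and $\tO(d\sqrt{nV})$. Each bound is optimal for its class. Moreover, the terms $nV$ and $\sqrt n\,V$ are necessary for every sign-invariant norm, so such a norm admits training with $\tO(n+d)$ queries exactly when it admits learning from poly-logarithmically many examples. For every norm with both symmetries, we give a formula for the classical and the quantum complexity in terms of the norms of 0/1 vectors.
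\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\paragraph{Motivations.}
Let $\|\cdot\|$ be a norm on $\R^d$ with unit ball $\B$, and let $\B_*$ be the unit ball of the dual norm. In \emph{linear classification} we are given points $X_1,\ldots,X_n\in\B$, each multiplied by its label, as the rows of a matrix $X$. The optimal margin is
\begin{align}\label{eq:margin}
\sigma:=\max_{w\in\B_*}\min_{i\in[n]}\ip{X_i}{w}=\min_{p\in\Delta_n}\|X^\top p\|,
\end{align}
where $\Delta_n$ is the probability simplex. A vector $\bar w\in\B_*$ is \emph{$\eps$-optimal} if $\ip{X_i}{\bar w}\ge\sigma-\eps$ for all $i$. The norm expresses what is assumed about the classifier, for instance that it is sparse or that it uses few groups of features.

For the Euclidean norm, Clarkson, Hazan and Woodruff \cite{CHW} showed that an $\eps$-optimal classifier can be found after reading only $\tO(n+d)$ of the $nd$ entries.\footnote{The notations $\tO$, $\tOm$ and $\tilde\Theta$ hide factors polynomial in $\log(nd)$ and $1/\eps$. In our theorems these polynomials do not depend on the norm.} Li, Chakrabarti and Wu \cite{LCW} gave a quantum algorithm with complexity $\tO(\sqrt n+\sqrt d)$, and asked which maximin problems over other domains can be solved in this way. Bounds of the same form are known for data in $\ell^\infty$ \cite{GK,LCW,AG} and in $\ell^p$ with $2\le p<\infty$ \cite{LWCW}. Each of these algorithms rests on a sampling rule designed for its norm, and they do not indicate which property of a norm makes sublinear training possible. We identify that property, both for classical and for quantum algorithms.

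\medskip\noindent\textbf{Input model:} the norm is known, and one query returns one entry $X_{ij}$. Quantum algorithms may query in superposition.

\medskip\noindent\textbf{Output model:} the algorithm returns a number $\hat\sigma$ and a classical description of a \emph{predictor} $h\colon\B\to\R$, which has no further access to $X$. It solves \emph{$\eps$-classification} if for every $X$ and every list of at most $nd$ test points in $\B$, not shown to the algorithm, the following holds with probability at least $2/3$: $|\hat\sigma-\sigma|\le\eps$, and some $\eps$-optimal $\bar w$ satisfies $|h(z)-\ip{z}{\bar w}|\le\eps$ at every test point $z$.
\medskip

An explicit vector $\bar w$ is a predictor, but it may be too long for a quantum algorithm to write down. A description that may consult $X$ freely would be too weak a requirement: for $n=1$, ``a functional that norms the first row'' costs no queries. Besides $h$, our algorithms return $\bar w$ itself, either explicitly or in a succinct form as in \cite{LCW}.

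\paragraph{Contributions.}
A norm is \emph{unconditional} if it is invariant under changing the signs of coordinates. It is \emph{symmetric} if it is also invariant under permuting them. For $0<\gamma\le1$, the \emph{margin dimension} $V(\gamma)$ is the largest number of points of $\B$ such that every labeling of them is realized with margin $\gamma$ by some $w\in\B_*$. It lies between $1$ and $d$, and it governs the number of random examples needed to learn a classifier with a margin \cite{ABCH,Gur,MS}. Below, $C$ is a large absolute constant and $0<\eps\le1/C$.

\begin{theorem}[Main theorem]\label{thm:main}
For every norm, with $V=V(\eps/C)$, $\eps$-classification can be solved with the following numbers of queries.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|}\hline
Norm & Classical & Quantum\\ \hline\hline
Symmetric & $\tO((n+d)V)$ & $\tO((\sqrt n+\sqrt d)V)$\\ \hline
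Unconditional & $\tO((n+d)V)$ & $\tO(\sqrt n\,V+d\sqrt V)$\\ \hline
Arbitrary & $nd$ & $\tO(d\sqrt{nV})$\\ \hline
\end{tabular}
\end{center}
All six bounds are optimal. For each entry and each integer $1\le k\le\min\{n,d/\log d\}/C$, some norm in the class has $V(\gamma)\le k\cdot\poly(\log d,1/\gamma)$ for all $\gamma$ and requires $\tOm$ of that entry with $k$ in place of $V$.
\end{theorem}

The dependence on $n$ is optimal for each unconditional norm separately.

\begin{theorem}\label{thm:every}
For every unconditional norm and every $n\ge V(C\eps)$, $\eps$-classification requires $\tOm(n\,V(C\eps))$ classical and $\tOm(\sqrt n\,V(C\eps))$ quantum queries.
\end{theorem}

Thus for $n\ge d$, the number of features that a classical algorithm must read per example is essentially the number of examples needed to learn. A quantum algorithm replaces $n$ by $\sqrt n$ and pays the factor $V$ in full.

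For symmetric norms we also find the dependence on $d$ for each norm. Let $\varphi(s)$ be the norm of a vector with $s$ ones and $d-s$ zeros. Call positive integers $(b,k)$ a \emph{$\gamma$-pair} if $kb\le d$ and $\varphi(kb)\ge\gamma k\varphi(b)$. Taking maxima over all $\gamma$-pairs, define
\begin{align}
\mathcal R(\gamma):=\max_{(b,k)}\,k\Big(n+\frac db\Big),\qquad
\mathcal Q(\gamma):=\max_{(b,k)}\,k\Big(\sqrt n+\sqrt{\frac db}\Big).
\end{align}

\begin{theorem}\label{thm:formula}
For every symmetric norm and every $n\ge V(C\eps)$, the quantum query complexity of $\eps$-classification is between $\tOm(\mathcal Q(C\eps))$ and $\tO\big(\mathcal Q(\eps/(C\log d))\big)$. The same holds for the classical query complexity with $\mathcal R$ in place of $\mathcal Q$.
\end{theorem}

The two square roots of \cite{LCW} therefore have different causes. The one in $n$ is present in every norm. The one in $d$ can disappear once permutation invariance is lost: Section~\ref{sec:worst} gives an unconditional norm within a factor $2$ of the Euclidean norm that requires $\Omega(d)$ quantum queries.

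All our statements count queries, and we do not optimize the polynomial in $1/\eps$. The upper and lower bounds evaluate the geometry at different scales. These differ by a constant factor in Theorems~\ref{thm:main} and~\ref{thm:every}, as is usual for scale-sensitive dimensions, and by $O(\log d)$ in Theorem~\ref{thm:formula}. In all the examples of Section~\ref{sec:apps} the difference is absorbed by $\tO$.

\paragraph{Related works.}
\begin{itemize}[leftmargin=*]
\item The closest work is that of Li, Wang, Chakrabarti and Wu \cite{LWCW}, who extended \cite{CHW,LCW} to classifiers in the $\ell^q$ ball for fixed $q\in(1,2]$. These norms are symmetric and have $V=\tO(1)$. Theorem~\ref{thm:main} recovers the dependence of their query bounds on $n$ and $d$.

\item Later quantum algorithms for zero-sum games improve the dependence on $\eps$ \cite{AG,BGJST,GJLW}. Recent classical work treats matrix--vector queries \cite{KOS} and sparse semidefinite programs \cite{BDGV}. In these works the norm is fixed. Mirror descent applies to general norms \cite{SST}, but it takes whole vectors as input.

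\item Results covering all symmetric norms are known for streaming \cite{BBCKY}, nearest-neighbor search \cite{ANNRW} and combinatorial optimization \cite{CS}. We follow \cite{ANNRW,CS} in writing a symmetric norm through sums of largest coordinates.

\item Our outer loop is boosting by resampling \cite{FS}. Estimating sums from random arrival times goes back to Cohen \cite{Coh}, and drawing $m$ samples with $O(\sqrt{nm})$ quantum queries to Hamoudi \cite{Ham}. Lemma~\ref{lem:envelope} is a finite version of the change-of-density arguments of Rosenthal and Pisier \cite{Ros,Pis}. Lemma~\ref{lem:disjoint} splits a Rademacher sum as in \cite{Mon}.
\end{itemize}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}

\paragraph{Norms.}
Absolute values, maxima and inequalities of vectors are coordinatewise. An unconditional norm is monotone, meaning that $|x|\le|y|$ implies $\|x\|\le\|y\|$. Duals of unconditional or symmetric norms have the same property. Vectors are \emph{disjoint} if their supports are disjoint. By \eqref{eq:margin}, $V(\gamma)$ is the largest $m$ for which there are $x_1,\ldots,x_m\in\B$ with
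\begin{align}\label{eq:l1}
\Big\|\sum_i\alpha_ix_i\Big\|\ge\gamma\sum_i|\alpha_i|\qquad\forall\,\alpha\in\R^m.
\end{align}
If a norm is within a factor $\Delta$ of a norm given by an inner product, then taking random signs in \eqref{eq:l1} gives $\gamma m\le\Delta\sqrt m$. Hence in that case
\begin{align}\label{eq:hilbert}
V(\gamma)\le\Delta^2/\gamma^2.
\end{align}

\paragraph{Quantum oracle.}
The entries of $X$ come from an arbitrary known finite set of reals, and the oracle maps $|i,j,z\rangle$ to $|i,j,z\oplus X_{ij}\rangle$. Operations that do not depend on $X$ are free. We use a single quantum subroutine, which we call \emph{selection}. Ties are always broken by index.

\begin{theorem}[\cite{DHHM}]\label{thm:select}
For $1\le q\le N$, the $q$ smallest of $N$ keys can be found with bounded error using $O(\sqrt{Nq})$ quantum queries to the keys.
\end{theorem}

\paragraph{Notations.}
We assume $n,d\ge2$. We write $\clip(x,\theta)$ for $x$ truncated to $[-\theta,\theta]$, and set $\sgn(0)=1$. The algorithms use the parameters
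\begin{align}
\gamma=\eps/C_1,\qquad L=\lfloor\log_2d\rfloor+1,\qquad\eta=\gamma/L,\qquad\lambda=\lceil C_2\eta^{-2}\log(nd/\eps)\rceil,
\end{align}
where $C_1$ and then $C_2$ are large absolute constants. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $(nd/\eps)^{-c}$, where $c$ can be made as large as needed by increasing $C_2$. We take union bounds over $\poly(nd/\eps)$ such events without comment. Bernstein's inequality is used in the following form: for $A>0$ and independent $Y_i$,
\begin{align}\label{eq:bern}
|Y_i|\le\frac A\lambda\ \text{ for all }i\quad\text{and}\quad\sum_i\E|Y_i|\le A
\qquad\Longrightarrow\qquad\Big|\sum_i(Y_i-\E Y_i)\Big|\le\eta A\quad\text{w.h.p.}
\end{align}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Linear classification}

\subsection{Techniques}

\paragraph{Multiplicative weights against a best response.}
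We keep a distribution $p$ on the rows. In each of $O(\gamma^{-2}\log n)$ rounds we find a functional $w$ that nearly norms $X^\top p$, and we reweight row $i$ according to $\ip{X_i}{w}$. This calls for two approximations. The vector $X^\top p$ must be estimated from few rows, and each inner product must be estimated from few columns.

\paragraph{One obstruction to both approximations.}
In an unconditional norm, either approximation can be expensive only if $\B$ contains many disjoint vectors on which one functional is large. Such vectors also witness a large margin dimension. In their absence, every $w\in\B_*$ has an \emph{envelope} at which all points of $\B$ can be clipped with little change to their inner product with $w$. Sampling from the envelope replaces the $\ell^2$ sampling of \cite{CHW,LCW}.

\paragraph{From classical to quantum.}
We write both sampling and summation as selection problems with random keys. All coins are tossed classically, after which every key is a deterministic function of $X$. The quantum algorithm performs each selection by Theorem~\ref{thm:select}. Keys may themselves be computed by selection, with one level of nesting, and we amplify each call at a logarithmic cost. With high probability the quantum algorithm then has exactly the same output as the classical one, so a single proof of correctness covers both.

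\subsection{Multiplicative weights by selection}

\begin{lemma}\label{lem:clocks}
Suppose that we can query the entries of $\alpha\in\R^N$.
\begin{enumerate}[label=(\alph*)]
\item If $\alpha\ge0$ and $\alpha\ne0$, we can draw $m$ independent samples from $\alpha/\|\alpha\|_1$ with $N$ classical or $\tO(\sqrt{Nm})$ quantum queries.
\item There is a function $\Sum(\alpha)$ of $\alpha$ and of independent coins such that $|\Sum(\alpha)-\sum_i\alpha_i|\le\eta\|\alpha\|_1$ w.h.p. For fixed coins, it can be computed with $N$ classical or $\tO(\sqrt N)$ quantum queries.
\end{enumerate}
\end{lemma}

\begin{proof}
The coins are $N$ independent Poisson processes of rate $1$. For $\alpha\ge0$, divide the arrival times of process $i$ by $\alpha_i$ and merge the processes. The result is a Poisson process of rate $\|\alpha\|_1$, whose points carry independent labels with law $\alpha/\|\alpha\|_1$. Its first $m$ points belong to the $\min\{m,N\}$ indices with the earliest first arrivals. Selecting these indices proves (a).

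For (b), let $\tau$ be the time of the $\lambda$-th point. Then $\tau\|\alpha\|_1$ is a sum of $\lambda$ standard exponential variables, so $\lambda/\tau$ is within $\eta\|\alpha\|_1$ of $\|\alpha\|_1$ w.h.p. For $\alpha=0$ the estimate is $0$. For a general $\alpha$, estimate its positive and negative parts and subtract.
\end{proof}

All vectors summed in one line of an algorithm share one fresh set of coins.

\begin{definition}\label{def:response}
An \emph{$(m,K)$-response} is a procedure that receives $m$ independent samples from some $p\in\Delta_n$ and may query $X$. It defines a vector $w$ and outputs a function $h(x)=\sum_{r}f_r(x_{j_r})$ with at most $K$ terms. Writing $\mu=X^\top p$, we require:
\begin{enumerate}[label=(R\arabic*)]
\item w.h.p., $w\in\B_*$ and $\ip\mu w\ge\|\mu\|-O(\gamma)$;
\item for each fixed $x\in\B$, w.h.p., $|h(x)-\ip xw|=O(\gamma)$ and $\sum_r|f_r(x_{j_r})|\le4L$.
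\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:outer}
Algorithm~\ref{alg:outer} solves $\eps$-classification. It makes $\tO(1)$ calls to the response, and $\tO(nK)$ classical or $\tO(\sqrt{nmK})$ quantum queries outside these calls.
\end{proposition}

\begin{algorithm}[ht]
\KwIn{$\eps$, an oracle for $X$, and an $(m,K)$-response.}
\For{$t=1$ \KwTo $T:=\lceil\gamma^{-2}\ln n\rceil$}{
Draw $m$ samples from $p_t(i)\propto\exp\big(-\gamma\sum_{\tau<t}v_\tau(i)\big)$ by Lemma~\ref{lem:clocks}(a)\;
Run the response on these samples to obtain $w_t$ and $h_t$\;
Toss coins for $\Sum$ and define, without evaluating it, $v_t(i):=\clip\big(\Sum(\text{terms of }h_t(X_i)),1\big)$ for $i\in[n]$\;
}
Return $\hat\sigma=\min_i\frac1T\sum_tv_t(i)$ and $h=\frac1T\sum_th_t$, and define $\bar w=\frac1T\sum_tw_t$\;
\caption{Linear classification from a response.}\label{alg:outer}
\end{algorithm}

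\begin{proof}
By (R2), Lemma~\ref{lem:clocks}(b) and $4L\eta=4\gamma$, w.h.p.\ we have $|v_t(i)-\ip{X_i}{w_t}|=O(\gamma)$ for all $i$ and $t$. Together with (R1) and \eqref{eq:margin}, this gives $\ip{p_t}{v_t}\ge\sigma-O(\gamma)$. The regret bound for multiplicative weights with losses in $[-1,1]$ is
\begin{align}
\sum_t\ip{p_t}{v_t}\le\min_i\sum_tv_t(i)+\gamma T+\frac{\ln n}\gamma\le T(\hat\sigma+2\gamma).
\end{align}
Therefore
\begin{align}
\sigma-O(\gamma)\le\hat\sigma\le\min_i\ip{X_i}{\bar w}+O(\gamma)\le\sigma+O(\gamma).
\end{align}
By (R2), $|h(z)-\ip z{\bar w}|=O(\gamma)$ at all test points. Taking $C_1$ large proves correctness.

One weight, or one term of the final minimum, needs at most $T$ evaluations of $\Sum$. It thus costs $\tO(K)$ classical or $\tO(\sqrt K)$ quantum queries. A round uses $n$ weights classically and $\tO(\sqrt{nm})$ weights quantumly, and the final minimum is one more selection.
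\end{proof}

\subsection{A response for unconditional norms}\label{sec:unc}

Let $D(\gamma)$ be the largest number of disjoint vectors in $\B$ on all of which a single $w\in\B_*$ is at least $\gamma$. Changing the sign of $w$ on their supports realizes every labeling, so
\begin{align}\label{eq:DV}
1\le D(\gamma)\le V(\gamma).
\end{align}
Put $\kappa:=\lceil2D(\gamma/2)/\gamma\rceil$. The next two lemmas hold for every unconditional norm and every $\gamma\in(0,1/7]$.

\begin{lemma}\label{lem:disjoint}
Let $x_1,x_2,\ldots\in\B$, and let $\xi_1,\xi_2,\ldots$ be independent uniform signs.
\begin{enumerate}[label=(\alph*)]
\item $\big\|\max_{i\le\kappa}|x_i|\big\|\le\gamma\kappa$.
\item If $m=\kappa r$ for an integer $r\ge2\gamma^{-1}\ln(2d/\gamma)$, then $\E\big\|\sum_{i\le m}\xi_ix_i\big\|\le6\gamma m$.
\item $V(7\gamma)=O\big(D(\gamma/2)\,\gamma^{-2}\log(d/\gamma)\big)$.
\end{enumerate}
\end{lemma}

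\begin{proof}
(a) Assign each coordinate to an index attaining the maximum. This writes $\max_i|x_i|$ as a sum of $\kappa$ disjoint vectors of $\B$. A functional in $\B_*$ is at most $1$ on each of them, and it is at least $\gamma/2$ on at most $D(\gamma/2)$ of them. So its value on the sum is at most $D(\gamma/2)+\gamma\kappa/2\le\gamma\kappa$.

(b) For a coordinate $j$, let $I_j\subseteq[m]$ index the $r$ largest of the numbers $|x_i(j)|$, and let $u(j)$ be their sum. Draw $\kappa$ independent uniform indices from $[m]$. With probability $1-(1-1/\kappa)^\kappa\ge1/2$ one of them lies in $I_j$, and the first that does is uniform in $I_j$. Hence the expected maximum of the $\kappa$ drawn vectors $|x_i|$ is at least $u/(2r)$. By monotonicity, Jensen's inequality and (a), $\|u\|\le2r\gamma\kappa=2\gamma m$.

Let $\nu=\sum_i|x_i|$, so that $\|\nu\|\le m$. For $i\notin I_j$ we have $|x_i(j)|\le u(j)/r$, so the squares of these entries sum to at most $u(j)\nu(j)/r$. Put $\beta^2=2\ln(2d/\gamma)\le\gamma r$. By Hoeffding's inequality, with probability at least $1-\gamma$, every $j$ satisfies
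\begin{align}
\Big|\sum_i\xi_ix_i(j)\Big|\le u(j)+\beta\sqrt{u(j)\nu(j)/r}\le2u(j)+\frac\gamma4\nu(j).
\end{align}
On this event the norm of the sum is at most $5\gamma m$. Otherwise it is at most $m$.

(c) By (b), no $m$ points satisfy \eqref{eq:l1} with $7\gamma$ in place of $\gamma$. Take the least admissible $r$.
\end{proof}

\begin{lemma}[Envelope]\label{lem:envelope}
For every $w\in\B_*$ there is a vector $g\ge0$ such that $\ip{|w|}g\le\kappa$ and
\begin{align}\label{eq:envelope}
\sum_j|w_j|\max\{|x_j|-g_j,0\}\le\gamma\qquad\forall\,x\in\B.
\end{align}
\end{lemma}

\begin{proof}
Start from $g=0$. While some $x\in\B$ violates \eqref{eq:envelope}, replace $g$ by $\max\{g,|x|\}$. Each step increases $\ip{|w|}g$ by more than $\gamma$ and by at most $1$. After $\kappa$ steps we would have $\|g\|\ge\ip{|w|}g>\gamma\kappa$, contradicting Lemma~\ref{lem:disjoint}(a). So the process stops earlier.
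\end{proof}

\begin{proposition}\label{prop:unc}
Every unconditional norm has a $(\kappa\lambda,\kappa\lambda)$-response that makes $\tO(d\kappa)$ classical or $\tO(d\sqrt\kappa)$ quantum queries and finds $w$ explicitly.
\end{proposition}

\begin{proof}
Let $m=\kappa\lambda$, and let $y$ be the average of the $m$ sampled rows. Symmetrization and Lemma~\ref{lem:disjoint}(b) give $\E\|y-\mu\|\le12\gamma$. Changing one sample changes $\|y-\mu\|$ by at most $2/m$, so McDiarmid's inequality gives $\|y-\mu\|\le13\gamma$ w.h.p.

Estimate each of the $d$ coordinates of $y$ by $\Sum$, and call the result $\tilde y$. These are the only queries. W.h.p., $|\tilde y-y|$ is at most $\eta$ times the average of the absolute values of the sampled rows. That average lies in $\B$, so $\|\tilde y-y\|\le\eta$. Choose $w\in\B_*$ with $\ip{\tilde y}w=\|\tilde y\|$. Then (R1) holds.

Let $g$ be the envelope of $w$ and $W=\ip{|w|}g$. If $W=0$, take $h=0$. Otherwise draw $j_1,\ldots,j_m$ independently with probabilities $|w_j|g_j/W$, and set
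\begin{align}
h(x)=\frac Wm\sum_{r=1}^m\sgn(w_{j_r})\clip(x_{j_r}/g_{j_r},1).
\end{align}
Fix $x\in\B$. The mean of $h(x)$ is $\sum_jw_j\clip(x_j,g_j)$, which is within $\gamma$ of $\ip xw$ by \eqref{eq:envelope}. Each term has absolute value at most $W/m\le1/\lambda$, and the expected absolute values sum to at most $\ip{|w|}{|x|}\le1$. Applying \eqref{eq:bern} to the terms and to their absolute values proves (R2).
\end{proof}

Since $\kappa=\tO(V(\gamma/2))$, Propositions~\ref{prop:outer} and~\ref{prop:unc} give the upper bounds for unconditional norms in Theorem~\ref{thm:main}.

\subsection{A response for symmetric norms}\label{sec:sym}

To use fewer than $d$ queries, the response must avoid computing all of $\tilde y$. Let $\Top_s(x)$ be the sum of the $s$ largest entries of $|x|$, and let $a_s=\max_{x\in\B}\Top_s(x)$, with $a_0=0$. The sequence $a_s$ is nondecreasing. Keeping the $s$ largest entries of $|x|$ and averaging over their permutations shows that $a_s=s/\varphi(s)$. Hence $(b,k)$ is a $\gamma$-pair exactly when $kb\le d$ and $a_b\ge\gamma a_{kb}$.

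Let $G$ be the set of integers $\lceil(1+\gamma)^i\rceil\le d$ with $i\ge0$, so that $|G|=\tO(1)$. Define
\begin{align}
\mathcal C=\Big\{c\in\R^G:\ c\ge0,\ \ \sum_{s\in G}c_s\Top_s(x)\le\|x\|\ \ \forall\,x\in\R^d\Big\}.
\end{align}

\begin{lemma}\label{lem:top}
For every $x$ we have $\max_{c\in\mathcal C}\sum_sc_s\Top_s(x)\ge(1-\gamma)\|x\|$. For every $c\in\mathcal C$ we have $\sum_sc_sa_s\le2L$.
\end{lemma}

\begin{proof}
We may assume that $x$ is nonnegative and nonincreasing. By rearrangement it is normed by a nonnegative nonincreasing $w\in\B_*$. Put $c'_s=w_s-w_{s+1}$, with $w_{d+1}=0$. For any $z$, the sum $\sum_{s\le d}c'_s\Top_s(z)$ is the inner product of $w$ with the sorted version of $|z|$. So it is at most $\|z\|$, with equality at $z=x$. Move each weight $c'_s$ to a point $s'\in G$ with $(1-\gamma)s\le s'\le s$. Since $(s'/s)\Top_s\le\Top_{s'}\le\Top_s$, this proves the first claim.

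Testing $c\in\mathcal C$ on a vector with $r$ ones gives $\sum_{s\ge r}c_s\le\varphi(r)/r$. For $r\le s<2r$ we have $a_s\le2r/\varphi(r)$. So each of the $L$ dyadic ranges contributes at most $2$ to $\sum_sc_sa_s$.
\end{proof}

We treat each level $s\in G$ separately, with its own sample size. Call integers $1\le k_s\le2s$ \emph{sufficient} if
\begin{align}\label{eq:sufficient}
\sum_{s\in G}c_s\Top_{\lfloor s/k_s\rfloor}(x)\le2\gamma\qquad\forall\,x\in\B,\ c\in\mathcal C.
\end{align}

\begin{proposition}\label{prop:sym}
If the $k_s$ are sufficient, then Algorithm~\ref{alg:sym} is an $(m,K)$-response with $m,K=\tO(\max_sk_s)$. It makes $\tO(\max_sk_s^2d/s)$ classical or $\tO(\max_sk_s\sqrt{k_sd/s})$ quantum queries.
\end{proposition}

\begin{algorithm}[ht]
\KwIn{Sufficient integers $k_s$, and samples $i_1,\ldots,i_m$ with $m=\lambda\max_sk_s$.}
\For{$s\in G$}{
Set $\theta_s=k_sa_s/s$, $m_s=k_s\lambda$ and $\rho=\min\{1,m_s/s\}$\;
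Set $q=s$ if $\rho=1$, and $q=\lfloor(1-\eta)m_s\rfloor$ otherwise\;
Define, without evaluating it, $\tilde y_j=\frac1{m_s}\Sum\big((\clip(X_{i_rj},\theta_s))_{r\le m_s}\big)$ for $j\in[d]$\;
Put each $j\in[d]$ in $J$ independently with probability $\rho$, and abort unless $q\le|J|\le2\rho d$\;
Select the set $F$ of the $q$ indices in $J$ with largest $|\tilde y_j|$\;
Set $h_s(x)=\rho^{-1}\sum_{j\in F}\sgn(\tilde y_j)\clip(x_j,\theta_s)$ and $e_s=\rho^{-1}\sum_{j\in F}|\tilde y_j|$\;
}
Choose $c\in\mathcal C$ maximizing $\sum_sc_se_s$, and return $h=\sum_sc_sh_s$\;
\caption{A response for symmetric norms.}\label{alg:sym}
\end{algorithm}

\begin{proof}
In the first three steps we fix $s\in G$ and write $x^{(s)}=\clip(x,\theta_s)$.

\emph{Clipping.} A vector $x\in\B$ has at most $\lfloor s/k_s\rfloor$ entries of absolute value above $\theta_s$. Otherwise at least $s/k_s$ of its $s$ largest entries would exceed $\theta_s$, giving $\Top_s(x)>a_s$. Therefore
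\begin{align}\label{eq:clip}
\|x-x^{(s)}\|_1\le\Top_{\lfloor s/k_s\rfloor}(x).
\end{align}

\emph{Sampling rows.} Let $\mu_s=\sum_ip_iX_i^{(s)}$ and $\nu=\sum_ip_i|X_i^{(s)}|$, both of which lie in $\B$. For a coordinate $j$, apply \eqref{eq:bern} with $A=\nu_j+a_s/s$ to the variables $X^{(s)}_{i_r}(j)/m_s$ and to their absolute values. This is allowed because $\theta_s/m_s=a_s/(s\lambda)$. Adding the error of $\Sum$, we get $|\tilde y_j-\mu_s(j)|\le3\eta(\nu_j+a_s/s)$ for all $j$ w.h.p. Since $\Top_s(\nu)\le a_s$, w.h.p.
\begin{align}\label{eq:rows}
\Top_s(\tilde y-\mu_s)\le6\eta a_s,\qquad\Top_s(\tilde y)\le2a_s,\qquad\|\tilde y\|_\infty\le2\theta_s.
\end{align}

\emph{Sampling columns.} Condition on $\tilde y$, which is independent of $J$. Order $[d]$ by decreasing $|\tilde y_j|$, and let $S_r$ be the first $r$ indices. Let $\ell$ be the position of the last element of $F$, so that $F=J\cap S_\ell$. Define $u_s$ to be $\sgn(\tilde y)$ on $S_\ell$ and zero elsewhere. We claim that w.h.p.
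\begin{align}\label{eq:ell}
(1-3\eta)s\le\ell\le s,
\end{align}
and that for each fixed $z$ with $\|z\|_\infty\le\theta_s$ and $\Top_s(z)\le a_s$, w.h.p.
\begin{align}\label{eq:cols}
\Big|\rho^{-1}\sum_{j\in F}\sgn(\tilde y_j)z_j-\ip z{u_s}\Big|\le\eta a_s.
\end{align}
Both claims are immediate if $\rho=1$, so let $\rho=m_s/s<1$. By \eqref{eq:bern}, w.h.p.\ $J$ has at least $(1-\eta)m_s\ge q$ elements in $S_s$, at most $(1-2\eta)m_s<q$ elements in $S_{\lfloor(1-3\eta)s\rfloor}$, and at most $2\rho d$ elements in total. So the algorithm does not abort, and \eqref{eq:ell} holds. Next, for each $r\le s$, apply \eqref{eq:bern} with $A=a_s$ to the variables $\rho^{-1}\mathbf 1[j\in J]\sgn(\tilde y_j)z_j$, $j\in S_r$. They are bounded by $\theta_s/\rho=a_s/\lambda$. The conclusion holds for all $r\le s$ simultaneously, and the case $r=\ell$ is \eqref{eq:cols}.

Taking $z_j=x^{(s)}_j$ and $z_j=\sgn(\tilde y_j)|x^{(s)}_j|$ in \eqref{eq:cols} shows that for fixed $x\in\B$, w.h.p.
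\begin{align}\label{eq:hs}
|h_s(x)-\ip{x^{(s)}}{u_s}|\le\eta a_s,\qquad\rho^{-1}\sum_{j\in F}|x^{(s)}_j|\le2a_s.
\end{align}
Taking $z=\tilde y/2$ shows that $e_s$ is within $2\eta a_s$ of $\ip{\tilde y}{u_s}=\Top_\ell(\tilde y)$. By \eqref{eq:ell}, $(1-3\eta)\Top_s(\tilde y)\le\Top_\ell(\tilde y)\le\Top_s(\tilde y)$. With \eqref{eq:rows}, we conclude that
\begin{align}\label{eq:three}
e_s,\quad\ip{\mu_s}{u_s}\quad\text{and}\quad\Top_s(\mu_s)\quad\text{differ by }O(\eta a_s).
\end{align}

\emph{Combining the levels.} Define $w=\sum_sc_su_s$ for the chosen $c$. By \eqref{eq:ell}, $\ip x{u_s}\le\Top_s(x)$ for every $x$, so $w\in\B_*$. Now let $c'\in\mathcal C$ be arbitrary. Averaging \eqref{eq:clip} over the rows and using \eqref{eq:sufficient} gives $\sum_sc'_s\|\mu-\mu_s\|_1\le2\gamma$. Lemma~\ref{lem:top} gives $\eta\sum_sc'_sa_s\le2\gamma$. So by \eqref{eq:three}, the sums
\[
\sum_sc'_se_s,\qquad\sum_sc'_s\ip\mu{u_s},\qquad\sum_sc'_s\Top_s(\mu)
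\]
differ by $O(\gamma)$. The algorithm maximizes the first, and the maximum of the third is at least $\|\mu\|-\gamma$. This proves (R1). Similarly, \eqref{eq:sufficient}, \eqref{eq:clip} and \eqref{eq:hs} give $|h(x)-\ip xw|\le4\gamma$. The absolute values of the terms of $h(x)$ sum to at most $2\sum_sc_sa_s\le4L$. This proves (R2).

\emph{Cost.} Level $s$ contributes $q\le\rho s\le m_s$ terms to $h$. Classically it reads $|J|m_s\le2m_s^2d/s$ entries. Quantumly it uses $\tO(\sqrt{|J|q})=\tO(m_s\sqrt{d/s})$ keys, and each key costs $\tO(\sqrt{m_s})$ queries.
\end{proof}

Two choices of the $k_s$ give our two upper bounds for symmetric norms.

\begin{proof}[Proof of the symmetric upper bounds in Theorem~\ref{thm:main}]
Take $k_s=\min\{\kappa,s+1\}$, so that $\lfloor s/k_s\rfloor=\lfloor s/\kappa\rfloor$. Given $x\in\B$, let $z$ consist of $\kappa$ disjoint copies of the $\lfloor d/\kappa\rfloor$ largest entries of $|x|$. Then $\Top_s(z)\ge\kappa\Top_{\lfloor s/\kappa\rfloor}(x)$, and $\|z\|\le\gamma\kappa$ by Lemma~\ref{lem:disjoint}(a). This gives \eqref{eq:sufficient}. Since $k_s\le2s$, Propositions~\ref{prop:outer} and~\ref{prop:sym} give $\tO((n+d)\kappa)$ classical and $\tO((\sqrt n+\sqrt d)\kappa)$ quantum queries.
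\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:formula}]
Let $k_s$ be the least power of two with $a_{\lfloor s/k_s\rfloor}\le\eta a_s$. Then $2\le k_s\le2s$, and \eqref{eq:sufficient} follows from Lemma~\ref{lem:top}. Put $k=k_s/2$ and $b=\lfloor s/k\rfloor$. By minimality, $a_b>\eta a_s\ge\eta a_{kb}$, so $(b,k)$ is an $\eta$-pair. Moreover $k_s/s\le2/b$. The total costs in Propositions~\ref{prop:outer} and~\ref{prop:sym} are therefore $\tO(\mathcal R(\eta))$ and $\tO(\mathcal Q(\eta))$.
\end{proof}

\begin{remark}
The vector $\bar w$ is determined by the sampled row indices, the coins of $\Sum$, the last element of each set $F$ with its key, and the vectors $c$. From these $\tO(\max_sk_s)$ numbers, any coordinate of $\bar w$ can be recovered with $\tO(\max_sk_s)$ classical queries. Apart from the numbers $a_s$ and $k_s$, the norm enters only through one linear optimization over $\mathcal C$ per round, in $\tO(1)$ variables.
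\end{remark}

\subsection{Arbitrary norms}

We use the following form of Elton's theorem, due to Mendelson and Vershynin \cite{MV}. There is an absolute $c_0>0$ such that whenever $x_1,\ldots,x_m\in\B$ satisfy $\E\|\sum_i\xi_ix_i\|\ge\gamma m$, at least $c_0\gamma^2m$ of them satisfy \eqref{eq:l1} with $c_0\gamma$ in place of $\gamma$.

Take $m=\lambda+\lceil V(c_0\gamma)/(c_0\gamma^2)\rceil$. By symmetrization and McDiarmid's inequality, the average $y$ of $m$ sampled rows satisfies $\|y-\mu\|\le3\gamma$ w.h.p. Run Algorithm~\ref{alg:outer}, reading the sampled rows in full, choosing $w_t$ to norm $y$, and computing $v_t(i)=h_t(X_i)=\ip{X_i}{w_t}$ exactly with $d$ queries. The proof of correctness is unchanged. At most $\min\{m,n\}\le\sqrt{nm}$ distinct rows are sampled in a round, so the quantum cost is $\tO(d\sqrt{nm})$. The classical bound $nd$ is trivial. This completes the upper bounds in Theorem~\ref{thm:main}.

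%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Applications}\label{sec:apps}

\subsection{Sublinear training is equivalent to learning from few examples}

\begin{corollary}\label{cor:equiv}
For a sequence of unconditional norms, one on each $\R^d$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $V(1/2)\le\poly(\log d)$;
\item for every fixed $\eps>0$, $\eps$-classification can be solved with $(n+d)\poly(\log nd)$ classical queries.
\end{enumerate}
If the norms are symmetric, these are also equivalent to:
\begin{enumerate}[label=(\roman*),start=3]
\item for every fixed $\eps>0$, $\eps$-classification can be solved with $(\sqrt n+\sqrt d)\poly(\log nd)$ quantum queries.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:every} with $n=d$ and $\eps=1/(2C)$ shows that each of (ii) and (iii) implies (i).

For the converses, we recall James's blocking argument \cite{Jam}. Split $m^2$ points that satisfy \eqref{eq:l1} at scale $\gamma^2$ into $m$ equal groups. Either one group satisfies \eqref{eq:l1} at scale $\gamma$, or every group has a combination with $\sum_i|\alpha_i|=1$ and norm below $\gamma$. In the second case these $m$ combinations, divided by $\gamma$, lie in $\B$ and satisfy \eqref{eq:l1} at scale $\gamma$. Hence $V(\gamma^2)<(V(\gamma)+1)^2$. So (i) gives $V(\gamma)\le\poly(\log d)$ for every fixed $\gamma$, and Theorem~\ref{thm:main} applies.
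\end{proof}

\subsection{Symmetric norms}

Theorem~\ref{thm:formula} gives the following complexities, up to $\tilde\Theta$, for $n\ge V(C\eps)$. In the first row the hidden polynomial depends on $p$, and in the last row $r$ divides $d$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c||c|c|}\hline
Norm of the data & $\varphi(s)$ & Classical & Quantum\\ \hline\hline
$\ell^p$, fixed $1<p\le\infty$ & $s^{1/p}$ & $n+d$ & $\sqrt n+\sqrt d$\\ \hline
$\ell^1$ & $s$ & $nd$ & $d\sqrt n$\\ \hline
$\Top_r$ & $\min\{s,r\}$ & $r(n+d)$ & $r(\sqrt n+\sqrt d)$\\ \hline
$\max\{\|x\|_\infty,\frac rd\|x\|_1\}$ & $\max\{1,sr/d\}$ & $rn+d$ & $r\sqrt n+\sqrt d$\\ \hline
\end{tabular}
\end{center}
For the upper bounds, a $\gamma$-pair satisfies $k^{1-1/p}\le1/\gamma$ in the first row, $k\le d$ in the second, and $k\le r/\gamma$ in the third. In the fourth it satisfies $k\le1/\gamma$ or $k\le d/b\le r/\gamma$. For the lower bounds, $(1,1)$ is always a $1$-pair, and so are $(1,d)$, $(1,r)$ and $(d/r,r)$ in the last three rows, respectively.

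In each of the last two rows, a sum of disjoint vectors of $\B$ has entries in $[-1,1]$ and hence norm at most $r$. So $r\le D(\gamma)\le r/\gamma$, and both margin dimensions are $\tilde\Theta(r)$ by Lemma~\ref{lem:disjoint}(c). Thus the margin dimension alone does not determine the dependence on $d$.

\subsection{Group-sparse classifiers}

Let $\mathcal G$ be any family of subsets covering $[d]$, and let $\|x\|=\max_{S\in\mathcal G}\|x_S\|_2$. Then $\B_*$ is the convex hull of the Euclidean unit vectors supported on a single group, as in the group lasso with overlaps. A sum of $N$ disjoint vectors of $\B$ has norm at most $\sqrt N$, so $D(\gamma)\le\gamma^{-2}$. Section~\ref{sec:unc} then gives an explicit $\eps$-optimal classifier with $\tO(n+d)$ classical or $\tO(\sqrt n+d)$ quantum queries. The groups may overlap arbitrarily, and there may be exponentially many.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
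\section{Classical and quantum lower bounds}

Theorems~\ref{thm:every} and~\ref{thm:formula} rest on one problem, used once along the rows of $X$ and once along its columns. A \emph{signed matching} is a matrix $A\in\{0,\pm1\}^{k\times M}$ with exactly one nonzero entry in each row and at most one in each column. We write $\zeta_l$ for the nonzero entry of row $l$.

\begin{lemma}\label{lem:matching}
For $M\ge2k$, computing $\prod_l\zeta_l$ requires $\Omega(kM)$ classical and $\Omega(k\sqrt M)$ quantum queries to $A$.
\end{lemma}

\begin{proof}
We use the adversary bounds of Ambainis \cite{Amb} and Aaronson \cite{Aar}. Suppose that inputs with different answers are joined by an $N$-regular graph, and let $N_e(A)$ count the neighbors of $A$ that differ from it at position $e$. Then the quantum and classical complexities are, respectively,
\[
\Omega\Big(\frac{N}{\max\sqrt{N_e(A)N_e(A')}}\Big)\qquad\text{and}\qquad\Omega\Big(\frac N{\max\min\{N_e(A),N_e(A')\}}\Big),
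\]
with maxima over adjacent $A,A'$ and positions $e$ at which they differ.

Join $A$ to every matrix obtained by moving one nonzero entry within its row to an empty column and changing its sign. Then $N=k(M-k)$. If adjacent matrices differ at $e$, then exactly one of them is nonzero at $e$. That matrix has $N_e=M-k$, and the other has $N_e=1$.
\end{proof}

In the reductions below, an instance with fewer than $n$ rows is padded by repeating a row.

\subsection{The dependence on $n$ for unconditional norms}

\begin{proposition}\label{prop:lowern}
For an unconditional norm and $N=\min\{n,D(72\eps)\}$, $\eps$-classification requires $\Omega(Nn)$ classical and $\Omega(N\sqrt n)$ quantum queries.
\end{proposition}

\begin{proof}
If all rows equal one vector of norm $1$, then $\sigma=1$, and replacing one row by zero gives $\sigma=0$. So the bounds $\Omega(n)$ and $\Omega(\sqrt n)$ for search apply, which settles the case $N\le2$.

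Let $N\ge3$, $k=\lfloor N/3\rfloor$, $M=n-k\ge2k$ and $\delta=72\eps$. Since $2k+1\le D(\delta)$, after scaling down we have disjoint vectors $u_0,u_1,u'_1,\ldots,u_k,u'_k\in\B$ and $w^*\in\B_*$ with
\[
\|u_0\|=\delta,\qquad\ip{u_l}{w^*}=\ip{u'_l}{w^*}=\delta\quad\forall\,l\in[k].
\]
Given a $k\times M$ signed matching $A$, let the rows of $X$ be
\begin{align}\label{eq:hard}
\frac19u_l\quad(l\in[k]),\qquad\qquad\frac19\Big(u_0+4\sum_{l\in[k]}\big(A_{li}u'_l-|A_{li}|u_l\big)\Big)\quad(i\in[M]).
\end{align}
They lie in $\B$ because a column of $A$ has at most one nonzero entry. By disjointness, each entry of $X$ depends on at most one entry of $A$.

Let $w'\in\B_*$ norm $u_0$ and vanish outside its support. Let $w''$ equal $w^*$ on the support of each $u_l$, equal $\zeta_lw^*$ on the support of each $u'_l$, and vanish elsewhere. Then $(w'+w'')/2\in\B_*$ has inner product $\delta/18$ with every row, so $\sigma\ge\delta/18$.

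Any $\eps$-optimal $\bar w$ therefore has margin at least $\delta/24$. The rows of the first kind give $\ip{u_l}{\bar w}\ge3\delta/8$. The row of the second kind with $A_{li}\ne0$ then gives
\[
4\zeta_l\ip{u'_l}{\bar w}\ge\frac{3\delta}8+4\ip{u_l}{\bar w}-\ip{u_0}{\bar w}\ge\frac{7\delta}8>4\eps.
\]
With test points $u'_1,\ldots,u'_k$, a successful run thus has $\sgn h(u'_l)=\zeta_l$ for all $l$. Lemma~\ref{lem:matching} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
Take $C\ge1008$. Lemma~\ref{lem:disjoint}(c) with $\gamma=144\eps$ gives $D(72\eps)=\tOm(V(C\eps))$. Since $n\ge V(C\eps)$, Proposition~\ref{prop:lowern} applies with $N=\tOm(V(C\eps))$.
\end{proof}

\subsection{The dependence on $d$ for symmetric norms}

\begin{proposition}\label{prop:lowerd}
Let $(b,k)$ be a $72\eps$-pair of a symmetric norm, with $k\le n$. Then $\eps$-classification requires $\tOm(k(n+d/b))$ classical and $\tOm(k(\sqrt n+\sqrt{d/b}))$ quantum queries.
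\end{proposition}

\begin{proof}
Let $M=\lfloor d/b\rfloor\ge k$, and let $u_1,\ldots,u_M$ be the indicator vectors of disjoint sets of size $b$, divided by $\varphi(b)$. Choose at most $k$ of these vectors and give them signs. Consider the functional equal to $\pm1/a_{kb}$ on their supports, with the same signs, and zero elsewhere. It lies in $\B_*$, and its value on each signed vector is $a_b/a_{kb}\ge72\eps$. In particular $D(72\eps)\ge k$, so Proposition~\ref{prop:lowern} gives the terms in $n$. These terms dominate if $M=1$, so assume $M\ge2$.

Let $k'=\max\{1,\lfloor k/2\rfloor\}\le M/2$, and let $A$ be a $k'\times M$ signed matching. Draw independent uniform signs $\xi_1,\ldots,\xi_M$. Run the classification algorithm on the rows $X_l=\sum_iA_{li}\xi_iu_i$, $l\in[k']$, and record $\xi_i\sgn h(u_i)$ for every $i\in[M]$.

As shown above, $\sigma\ge72\eps$. Take $u_1,\ldots,u_M$ as test points. If column $i$ of $A$ has a nonzero entry, then the recorded sign equals that entry with probability at least $2/3$. If column $i$ is empty, then $X$ does not depend on $\xi_i$, so the recorded sign is uniform. Hence $O(\log d)$ independent repetitions identify all nonempty columns and their signs with bounded error. This determines $\prod_l\zeta_l$, and Lemma~\ref{lem:matching} gives the terms in $d/b$.
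\end{proof}

The same functional shows that a $C\eps$-pair has $k\le D(C\eps)\le V(C\eps)$. So Proposition~\ref{prop:lowerd} applies to all such pairs when $n\ge V(C\eps)$, which completes the proof of Theorem~\ref{thm:formula}.

\subsection{Optimality of the main theorem}\label{sec:worst}

Fix $1\le k\le\min\{n,d/\log d\}/C$. We write $Q$ for bounded-error quantum query complexity, and use the composition theorem $Q(f\circ g)=\Omega(Q(f)Q(g))$ for partial Boolean functions \cite{LMRSS,Kim}. We also use three standard lower bounds \cite{BBCMW,Amb}:
\begin{itemize}[leftmargin=*]
\item the parity of $k$ bits has $Q=\Omega(k)$;
\item $\mathrm{Side}_N$, which asks which column of an $N\times2$ array holds its unique marked cell, has $Q=\Omega(\sqrt N)$;
\item $\mathrm{Maj}_m$, which asks whether an $m$-bit string has weight $\lfloor m/2\rfloor$ or $\lfloor m/2\rfloor+1$, has $Q=\Omega(m)$.
\end{itemize}

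\paragraph{Symmetric norms.}
The norm $\Top_k$ has $D(\gamma)\le k/\gamma$, so Lemma~\ref{lem:disjoint}(c) bounds its margin dimension as required. Proposition~\ref{prop:lowerd} with the pair $(1,k)$ gives $\tOm(k(n+d))$ and $\tOm(k(\sqrt n+\sqrt d))$.

\paragraph{Unconditional norms.}
The norm $\Top_k$ already gives the classical bound and the term $k\sqrt n$. It remains to find a norm that requires $\Omega(d\sqrt k)$ quantum queries. We use a property that is hard to test because of bounded independence, following \cite{BFNR}.

Let $m=\lfloor d/2\rfloor$. By the Gilbert--Varshamov bound there is a linear code $H\subseteq\{0,1\}^m$ with at most $2^{m/10}$ words and dual distance $\Omega(m)$. Let $f(z)=1$ for $z\in H$, and let $f(z)=0$ if $z$ agrees with every codeword in at most $3m/4$ places. A uniform string has $f=0$ except with probability $2^{m/10}e^{-m/8}$. A uniform codeword is $\Omega(m)$-wise independent, and the acceptance probability of a $T$-query algorithm is a polynomial of degree at most $2T$ \cite{BBCMW}. Hence $Q(f)=\Omega(m)$.

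Index $2m$ of the coordinates by $[m]\times\{0,1\}$, put $b=m/k$, and define the unconditional norm
\begin{align}
\|x\|=\max\Big\{\frac{\|x\|_2}{2\sqrt b},\ \max_{z\in H}\frac1b\sum_{j\in[m]}|x_{(j,z_j)}|\Big\}.
\end{align}
By Cauchy--Schwarz it is within a factor $2\sqrt k$ of its first term, so $V(\gamma)\le4k/\gamma^2$ by \eqref{eq:hilbert}.

An input to $f\circ\mathrm{Side}_k$ consists of $m$ arrays of size $k\times2$, each with a single $1$. Let $z_j$ be the column of the $1$ in array $j$. Permute the rows of each array independently at random, place the arrays side by side, and divide by $1.01$ to obtain $X$. Since $b\ge(C/3)\log d$, with probability at least $0.99$ every row has between $0.99b$ and $1.01b$ nonzero entries. In that case all rows lie in $\B$.

If $f(z)=1$, the functional equal to $1/b$ on the coordinates $(j,z_j)$ and zero elsewhere lies in $\B_*$ and shows that $\sigma>0.98$. If $f(z)=0$, the average of the $k$ rows has norm at most $\max\{1/(2\sqrt k),3/4\}$, so $\sigma\le3/4$. Thus $\hat\sigma$ computes $f\circ\mathrm{Side}_k$ with bounded error, which takes $\Omega(d\sqrt k)$ queries. The case $k=1$ is the nearly Euclidean norm mentioned in the introduction.

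\paragraph{Arbitrary norms.}
Let $m=d-k$, write $x=(x',x'')\in\R^k\times\R^m$, and define
\begin{align}
\|x\|=\|x'\|_1+\Big|\sum_jx''_j\Big|+\frac{\|x''\|_2}{100\sqrt d}.
\end{align}
This is a sum of $k+2$ Euclidean seminorms, so $V(\gamma)\le(k+2)/\gamma^2$ by \eqref{eq:hilbert}. Fix $z_0\in\{0,1\}^m$ of weight $\lfloor m/2\rfloor$. Call an input $z$ of $\mathrm{Maj}_m$ \emph{light} if it has this weight, and \emph{heavy} otherwise. The entries of $z-z_0$ sum to $1$ if $z$ is heavy. If $z$ is light, they sum to $0$ and $\|(0,z-z_0)\|\le0.01$.

For the classical bound, let every row be $(0,z-z_0)/2$ for a heavy $z$, so that $\sigma\ge1/2$. Deleting any single one from the string of any row makes $\sigma\le0.005$. There are $\Omega(nd)$ such entries, and detecting a change in an unknown one of them takes $\Omega(nd)$ queries.

For the quantum bound, let $N=\lfloor n/(2k)\rfloor$, and let $\vec e_1,\ldots,\vec e_k$ be the standard basis of $\R^k$. For each $l\in[k]$ and each sign $\zeta$, create $N$ rows of the form
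\[
\tfrac14\big(\zeta\vec e_l,\ 2(z-z_0)\big)\in\B,
\]
each with its own string $z$. We promise that for each $l$ exactly one of these $2N$ strings is light, and we let $\zeta_l$ be the sign of its row. The functional $(\zeta_1,\ldots,\zeta_k,1,\ldots,1)\in\B_*$ shows that $\sigma\ge1/4$. The light rows then force every $\eps$-optimal $\bar w$ to satisfy $\zeta_l\bar w_l\ge0.98-4\eps>\eps$. With test points $(\vec e_l,0)$, the predictor reveals all the $\zeta_l$. Their product is the parity of $k$ instances of $\mathrm{Side}_N\circ\mathrm{Maj}_m$, which requires $\Omega(k\sqrt N\,m)=\Omega(d\sqrt{nk})$ queries. This completes the proof of Theorem~\ref{thm:main}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

We have determined the classical and quantum query complexity of linear classification for symmetric, unconditional and arbitrary norms in terms of the margin dimension, and for each individual symmetric norm in terms of $\varphi$. Sign invariance makes the costs in $n$ and $d$ additive, and permutation invariance then gives a quantum speedup in $d$. Several questions remain.
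\begin{itemize}
\item What is the complexity for a given unconditional norm when $d$ is much larger than $n$? Our bounds for a given norm match when $n\ge d$ classically and when $n\ge d^2$ quantumly.
\item Is there an analogue of Theorem~\ref{thm:formula} for unitarily invariant matrix norms? These are generally not unconditional in the matrix entries, and they include the geometry of semidefinite programming.
\item Can the factor $\log d$ between the scales in Theorem~\ref{thm:formula} be removed? Is it cheaper to estimate $\sigma$ alone, without returning a predictor?
\item Can the quantum bounds for symmetric norms be matched in gate complexity without quantum random access memory?
\end{itemize}

\begin{thebibliography}{99}
\small
\bibitem{Aar} S. Aaronson, \emph{Lower bounds for local search by quantum arguments}, SIAM J. Comput. 35 (2006).
\bibitem{ABCH} N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler, \emph{Scale-sensitive dimensions, uniform convergence, and learnability}, J. ACM 44 (1997).
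\bibitem{Amb} A. Ambainis, \emph{Quantum lower bounds by quantum arguments}, J. Comput. Syst. Sci. 64 (2002).
\bibitem{ANNRW} A. Andoni, H. L. Nguyen, A. Nikolov, I. Razenshteyn, and E. Waingarten, \emph{Approximate near neighbors for general symmetric norms}, STOC 2017.
\bibitem{AG} J. van Apeldoorn and A. Gily\'en, \emph{Quantum algorithms for zero-sum games}, arXiv:1904.03180.
\bibitem{BBCMW} R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, \emph{Quantum lower bounds by polynomials}, J. ACM 48 (2001).
\bibitem{BBCKY} J. B{\l}asiok, V. Braverman, S. R. Chestnut, R. Krauthgamer, and L. F. Yang, \emph{Streaming symmetric norms via measure concentration}, STOC 2017.
\bibitem{BGJST} A. Bouland, Y. Getachew, Y. Jin, A. Sidford, and K. Tian, \emph{Quantum speedups for zero-sum games via improved dynamic Gibbs sampling}, ICML 2023.
\bibitem{BDGV} F. G. S. L. Brand\~ao, A. M. Dalzell, A. Gily\'en, and F. Vasconcelos, \emph{Solving sparse SDPs in sublinear time: a classical algorithm inspired by the quantum OR lemma}, arXiv:2609.40302.
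\bibitem{BFNR} H. Buhrman, L. Fortnow, I. Newman, and H. R\"ohrig, \emph{Quantum property testing}, SIAM J. Comput. 37 (2008).
\bibitem{CS} D. Chakrabarty and C. Swamy, \emph{Approximation algorithms for minimum norm and ordered optimization problems}, STOC 2019.
\bibitem{CHW} K. L. Clarkson, E. Hazan, and D. P. Woodruff, \emph{Sublinear optimization for machine learning}, J. ACM 59 (2012), arXiv:1010.4408.
\bibitem{Coh} E. Cohen, \emph{Size-estimation framework with applications to transitive closure and reachability}, J. Comput. Syst. Sci. 55 (1997).
\bibitem{DHHM} C. D\"urr, M. Heiligman, P. H{\o}yer, and M. Mhalla, \emph{Quantum query complexity of some graph problems}, SIAM J. Comput. 35 (2006).
\bibitem{FS} Y. Freund and R. E. Schapire, \emph{A decision-theoretic generalization of on-line learning and an application to boosting}, J. Comput. Syst. Sci. 55 (1997).
\bibitem{GJLW} M. Gao, Z. Ji, T. Li, and Q. Wang, \emph{Logarithmic-regret quantum learning algorithms for zero-sum games}, NeurIPS 2023.
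\bibitem{GK} M. D. Grigoriadis and L. G. Khachiyan, \emph{A sublinear-time randomized approximation algorithm for matrix games}, Oper. Res. Lett. 18 (1995).
\bibitem{Gur} L. Gurvits, \emph{A note on a scale-sensitive dimension of linear bounded functionals in Banach spaces}, Theoret. Comput. Sci. 261 (2001).
\bibitem{Ham} Y. Hamoudi, \emph{Preparing many copies of a quantum state in the black-box model}, Phys. Rev. A 105 (2022).
\bibitem{Jam} R. C. James, \emph{Uniformly non-square Banach spaces}, Ann. of Math. 80 (1964).
\bibitem{KOS} I. Karmarkar, L. O'Carroll, and A. Sidford, \emph{Solving matrix games with near-optimal matvec complexity}, arXiv:2601.02347.
\bibitem{Kim} S. Kimmel, \emph{Quantum adversary (upper) bound}, ICALP 2012, arXiv:1101.0797, Appendix A.
\bibitem{LMRSS} T. Lee, R. Mittal, B. W. Reichardt, R. \v{S}palek, and M. Szegedy, \emph{Quantum query complexity of state conversion}, FOCS 2011.
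\bibitem{LCW} T. Li, S. Chakrabarti, and X. Wu, \emph{Sublinear quantum algorithms for training linear and kernel-based classifiers}, ICML 2019, arXiv:1904.02276.
\bibitem{LWCW} T. Li, C. Wang, S. Chakrabarti, and X. Wu, \emph{Sublinear classical and quantum algorithms for general matrix games}, AAAI 2021, arXiv:2012.06519.
\bibitem{MS} S. Mendelson and G. Schechtman, \emph{The shattering dimension of sets of linear functionals}, Ann. Probab. 32 (2004).
\bibitem{MV} S. Mendelson and R. Vershynin, \emph{Entropy and the combinatorial dimension}, Invent. Math. 152 (2003).
\bibitem{Mon} S. J. Montgomery-Smith, \emph{The distribution of Rademacher sums}, Proc. Amer. Math. Soc. 109 (1990).
\bibitem{Pis} G. Pisier, \emph{Factorization of operators through $L_{p\infty}$ or $L_{p1}$ and non-commutative generalizations}, Math. Ann. 276 (1986).
\bibitem{Ros} H. P. Rosenthal, \emph{On subspaces of $L^p$}, Ann. of Math. 97 (1973).
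\bibitem{SST} N. Srebro, K. Sridharan, and A. Tewari, \emph{On the universality of online mirror descent}, NIPS 2011.
\end{thebibliography}

\end{document}
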